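\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\gen}{Gen}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\pdd}{pdd}

\begin{document}

\begin{center}
{\bf\large Two Linear Equations for\\[3pt]
Peaks and Double Descents of Permutations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We give a short proof of Fu's generating function for the joint distribution of
exterior peaks and proper double descents of permutations, which unifies
formulas of Gessel, Elizalde--Noy, Barry and Basset. Fu's proof combines a
grammatical labeling with the calculus of a context-free grammar. We observe
instead that multiplying the generating function by either of two exponentials
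changes the weight of the last decreasing run in the same way, up to a constant
factor. This gives two linear equations in two unknown series. Their solution
consists of Fu's formula and a formula of Carlitz and Scoville. The series
generated by Fu's grammar satisfy the same equations, so the grammatical form of
the theorem follows as well, without any labeling.

\section{Introduction}

Our aim is to derive the joint distribution of exterior peaks and proper double
descents from one elementary count. Let $S_n$ be the set of permutations
$\pi=\pi_1\pi_2\cdots\pi_n$ of $[n]=\{1,2,\ldots,n\}$, and put $\pi_0=0$. An
{\it exterior peak} (or left peak) of $\pi$ is an index $1\le i<n$ with
$\pi_{i-1}<\pi_i>\pi_{i+1}$. We write $\ep(\pi)$ for the number of such indices.
Their distribution was found by Gessel.

\begin{thm}[Gessel \cite{OEIS}]\label{thm-G}
With $s=\sqrt{1-x}$,
\[
\sum_{n\ge0}\frac{t^n}{n!}\sum_{\pi\in S_n}x^{\ep(\pi)}
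=\frac{s}{s\cosh(st)-\sinh(st)}.
\]
\end{thm}

A {\it proper double descent} of $\pi$ is an index $3\le i\le n$ with
$\pi_{i-2}>\pi_{i-1}>\pi_i$, and $\pdd(\pi)$ denotes their number. Elizalde and
Noy treated this statistic by means of a differential equation.

\begin{thm}[Elizalde and Noy \cite{EN}]\label{thm-EN}
With $s=\sqrt{(y-1)(y+3)}$,
\[
\sum_{n\ge0}\frac{t^n}{n!}\sum_{\pi\in S_n}y^{\pdd(\pi)}
=\frac{2s\,e^{(1-y+s)t/2}}{1+y+s-(1+y-s)e^{st}}.
\]
\end{thm}

The case $y=0$ was also obtained by Barry \cite{Barry} and Basset \cite{Basset}.
Fu \cite{Fu} brought these results together through the polynomials
\[
P_n(x,y,z,w)=\sum_{\pi\in S_n}
x^{\ep(\pi)}y^{\pdd(\pi)}z^{\ep(\pi)+1}w^{n-2\ep(\pi)-\pdd(\pi)}.
\]

\begin{thm}[Fu \cite{Fu}]\label{thm-main}
With $\delta=\sqrt{(w+y)^2-4xz}$,
\begin{equation}\label{main}
\sum_{n\ge0}P_n(x,y,z,w)\frac{t^n}{n!}
=\frac{2z\delta\,e^{(w-y+\delta)t/2}}{w+y+\delta-(w+y-\delta)e^{\delta t}}.
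\end{equation}
\end{thm}

Fu's result also has a grammatical form. Let $D$ be the formal derivative of the
context-free grammar
\[
G\colon\quad x\to xy,\quad y\to xz,\quad z\to zw,\quad w\to xz,
\]
that is, the derivation of $\mathbb Q(x,y,z,w)$ that acts on the variables by
these rules. Put $\gen(f,t)=\sum_{n\ge0}D^n(f)t^n/n!$.

\begin{thm}[Fu \cite{Fu}]\label{thm-grammar}
The series $\gen(z,t)$ equals the right side of \eqref{main}, and
$D^n(z)=P_n(x,y,z,w)$ for all $n\ge0$.
\end{thm}

The proof in \cite{Fu} has two stages. First, $D^n(z)=P_n$ is established by
labeling permutations and examining four cases for the insertion of $n+1$. Then
$\gen(z,t)$ is recovered, through a square root, from all the derivatives of
$x^{-1}z^{-1}$. Calculations like the second stage can be shortened by
differentiating the reciprocal of a single variable, as in the work of Chen and
Fu surveyed in \cite[Section 4]{Chen}, but the labeling is still needed. Fu and
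Li \cite{FuLi} obtained \eqref{main} again as a special case of a formula
involving parabolic cylinder functions.

There are also routes that avoid grammars. Since $\ep+\pdd$ is the number of
descents, the problem is equivalent to counting by left peaks and descents,
which Zhuang \cite[Section 4.2]{Zhuang17} did with noncommutative symmetric
functions. Closest to our argument is the run theorem of Gessel
\cite[Theorem 5.2]{Gessel} and Jackson and Aleliunas \cite{JA}; see also
\cite{Zhuang16}. It says that if a run of length $m$ has weight $r_m$, and
$r_0=1$, then the exponential generating function of permutations is
\[
\Big(\sum_{n\ge0}c_n\frac{t^n}{n!}\Big)^{-1},
\qquad\text{where}\qquad
\sum_{n\ge0}c_nt^n=\Big(\sum_{m\ge0}r_mt^m\Big)^{-1}.
\]
To reach \eqref{main} in this way, one proves the run theorem, sums and inverts
the series of weights, finds the $c_n$ by partial fractions, and passes to the
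exponential series.

We take from that theory the weighting of runs and the idea of cutting the last
run. A separate weight for the last run occurs, for instance, in Gessel and
Zhuang \cite{GZ}. The simplification offered here is that the $c_n$ are not
needed. We multiply by a plain exponential, chosen in either of two ways, and
eliminate one unknown from the two resulting equations. The proof of Theorem
\ref{thm-main} then rests on the product rule for exponential generating
functions and a one-line induction. It uses no grammar, insertion cases,
differential equation or partial fractions, and it quotes no enumerative result.
The eliminated unknown turns out to be the generating function of Carlitz and
Scoville \cite{CS}, so their formula is proved at the same time.

Section 2 establishes the two equations. In Section 3 we solve them to prove
Theorem \ref{thm-main}, and then deduce Theorem \ref{thm-grammar} and the
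Carlitz--Scoville formula.

\section{A Run Weighting of Permutations}

In this section we express $P_n$ in terms of runs and derive the two equations.
A {\it run} of a word with distinct integer letters is a maximal decreasing
block of adjacent letters. Set
\[
r_0=1,\qquad r_1=w,\qquad r_m=xzy^{m-2}\quad(m\ge2).
\]
Give a run of length $m$ the weight $r_m$, and let $\wt(\pi)$ be the product of
the weights of the runs of $\pi$. This depends only on the relative order of the
letters, and the empty word has weight $1$.

The exterior peaks are the first positions of the runs of length at least two,
and the proper double descents are the positions that come third or later in
their runs. So there are $n-2\ep(\pi)-\pdd(\pi)$ runs of length one, and
\begin{equation}\label{Pwt}
P_n(x,y,z,w)=z\sum_{\pi\in S_n}\wt(\pi).
\end{equation}
If $\pi$ is nonempty, write $\pi=\sigma\rho$, where $\rho$ is the last run and
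has length $m$, and put $\wt^*(\pi)=\wt(\sigma)\,y^{m-1}$. For example, $253641$
has the runs $2$, $53$ and $641$, so that $\wt=w\cdot xz\cdot xzy$ and
$\wt^*=w\cdot xz\cdot y^2$. Our two unknowns are
\[
A=\sum_{n\ge0}\frac{t^n}{n!}\sum_{\pi\in S_n}\wt(\pi),
\qquad
B=\sum_{n\ge1}\frac{t^n}{n!}\sum_{\pi\in S_n}\wt^*(\pi).
\]

All series are formal power series in $t$ over the field
$K=\mathbb Q(x,y,z,w)(\delta)$. As in the usual statement of the
Carlitz--Scoville formula, we use the quantities
\[
u=\frac{w+y+\delta}{2},\qquad v=\frac{w+y-\delta}{2},
\]
which are the two roots of
\begin{equation}\label{quad}
\lambda(\lambda-w)+xz=\lambda y.
\end{equation}

\begin{thm}\label{thm-linear}
For $\lambda=u$ and for $\lambda=v$,
\begin{equation}\label{linear}
A\,e^{(\lambda-w)t}=1+\lambda B.
\end{equation}
\end{thm}

The identity holds one permutation at a time. For example, there are four ways
to cut a decreasing suffix from $253641$:
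\[
253\,|\,641,\qquad 2536\,|\,41,\qquad 25364\,|\,1,\qquad 253641\,|\;.
\]
Weight the part before the bar by $\wt$, and each letter after it by
$a=\lambda-w$. Using \eqref{quad} twice, we find the total
\[
wxz\,(a^3+wa^2+xza+xzy)=wxz\cdot\lambda y^2=\lambda\wt^*(253641).
\]

\begin{proof}[Proof of Theorem \ref{thm-linear}]
Put $a=\lambda-w$. Both sides have constant term $1$. For $n\ge1$, the
coefficient of $t^n/n!$ in $Ae^{at}$ is
\[
\sum_{j=0}^n\binom nj a^j\sum_{\tau\in S_{n-j}}\wt(\tau)
=\sum_{\pi\in S_n}\
\sum_{\substack{\pi=\alpha\beta\\ \beta\ \mathrm{decreasing}}}
\wt(\alpha)\,a^{|\beta|},
\]
where $\alpha$ or $\beta$ may be empty. Indeed, such a pair $(\alpha,\beta)$ is
specified by the set of $j$ letters in $\beta$ and the relative order $\tau$ of
the letters in $\alpha$.

Fix $\pi=\sigma\rho$, with last run $\rho$ of length $m$. The decreasing
suffixes of $\pi$ are exactly the suffixes of $\rho$. Hence $\alpha$ consists of
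$\sigma$ followed by the first $k$ letters of $\rho$, where $0\le k\le m$. If
$k>0$, these letters form a run of $\alpha$. Thus $\wt(\alpha)=\wt(\sigma)r_k$
for every $k$, and $\pi$ contributes $\wt(\sigma)s_m$, where
\[
s_m=\sum_{k=0}^m r_ka^{m-k}.
\]
Now $s_1=a+w=\lambda$, and if $s_m=\lambda y^{m-1}$, then \eqref{quad} gives
\[
s_{m+1}=as_m+r_{m+1}=(\lambda a+xz)\,y^{m-1}=\lambda y^m.
\]
So $s_m=\lambda y^{m-1}$ for all $m\ge1$, and $\pi$ contributes
$\lambda\wt^*(\pi)$, as required.
\end{proof}

\section{The Generating Functions}

We now solve the two equations, and then show that the grammar $G$ leads to the
same pair.

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Theorem \ref{thm-linear},
\[
Ae^{(u-w)t}=1+uB,\qquad Ae^{(v-w)t}=1+vB.
\]
Subtracting $v$ times the first equation from $u$ times the second eliminates
$B$ and gives $A$. The difference of the two equations then gives $B$:
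\begin{equation}\label{solution}
A=\frac{(u-v)\,e^{wt}}{ue^{vt}-ve^{ut}},
\qquad
B=\frac{e^{ut}-e^{vt}}{ue^{vt}-ve^{ut}}.
\end{equation}
The division is valid because the denominator has constant term
$u-v=\delta\ne0$. By \eqref{Pwt}, the left side of \eqref{main} is
\[
zA=\frac{2z\delta\,e^{(w-v)t}}{2u-2v\,e^{\delta t}},
\]
and this is the right side of \eqref{main} by the definition of $u$ and $v$.
\end{proof}

The elimination shows that \eqref{solution} is the only solution in $K[[t]]$ of
the two equations \eqref{linear}. To prove Theorem \ref{thm-grammar}, it is
therefore enough to produce a solution from the grammar. We do so with a
quotient that $D$ multiplies by a constant of the grammar. This is a standard
device, applied to the Eulerian grammar in \cite[Section 4]{Chen} and to
$zx^{-1}$ in \cite{Fu}. In the variables $z,w,u,v$, the grammar $G$ becomes the
grammar of Dumont studied in \cite{ChenFu}.

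\begin{proof}[Proof of Theorem \ref{thm-grammar}]
Since $D(\delta^2)=4xz(w+y)-4xz(y+w)=0$, the derivation $D$ extends to $K$ with
$D(\delta)=0$. Then $u$, $v$, $y$ and $w$ all have derivative $xz=uv$. Let
$\{\lambda,\mu\}=\{u,v\}$. We get
\[
D(\lambda-w)=0,\qquad
D\Big(\frac{\mu}{z}\Big)=\frac{\lambda\mu}{z}-\frac{\mu w}{z}
=(\lambda-w)\frac{\mu}{z},
\]
so that $\gen(\mu/z,t)=(\mu/z)\,e^{(\lambda-w)t}$. By the Leibniz rule,
$\gen(fg,t)=\gen(f,t)\gen(g,t)$. Together with $D(\mu)=D(y)$, this yields
\[
\frac{\gen(z,t)}{z}\,e^{(\lambda-w)t}
=\frac{\gen(\mu,t)}{\mu}
=1+\lambda\,\frac{\gen(y,t)-y}{xz}.
\]
These are the equations \eqref{linear}, and uniqueness gives
\begin{equation}\label{genAB}
\gen(z,t)=zA,\qquad \gen(y,t)=y+xzB.
\end{equation}
Both assertions follow from the first of these identities, by \eqref{Pwt} and
Theorem \ref{thm-main}.
\end{proof}

The formulas \eqref{solution} may be specialized whenever $u\ne v$. For
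$y=z=w=1$, the roots are $1\pm\sqrt{1-x}$, and the formula for $A$ is Theorem
\ref{thm-G}. For $x=z=w=1$, we have $\delta^2=(y-1)(y+3)$, and \eqref{main} is
Theorem \ref{thm-EN}. If also $y=0$, the roots are $e^{\pm\pi\mathrm{i}/3}$, and
we recover the formula of Elizalde--Noy, Barry and Basset for permutations
without proper double descents:
\[
A=\frac{\sqrt3}{2}\,\frac{e^{t/2}}{\cos(\sqrt3\,t/2+\pi/6)}.
\]

We close by identifying $B$. For $n\ge1$, put $\pi_0=\pi_{n+1}=0$. Call
$i\in[n]$ a {\it peak} if $\pi_{i-1}<\pi_i>\pi_{i+1}$, a {\it valley} if
$\pi_{i-1}>\pi_i<\pi_{i+1}$, a {\it double descent} if
$\pi_{i-1}>\pi_i>\pi_{i+1}$, and a {\it double rise} if
$\pi_{i-1}<\pi_i<\pi_{i+1}$. A run of $\pi_1\cdots\pi_n$ other than the last is
a double rise if it has length one. If it has length $k\ge2$, it consists of a
peak, $k-2$ double descents and a valley. The last run, of length $m$, consists
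of a peak and $m-1$ double descents. Therefore
\[
\wt^*(\pi)=x^{\#\text{peaks}-1}\,y^{\#\text{double descents}}\,
z^{\#\text{valleys}}\,w^{\#\text{double rises}}.
\]
Thus the expression for $B$ in \eqref{solution} is the formula of Carlitz and
Scoville \cite{CS}, and the second identity in \eqref{genAB} is the
interpretation of $D^n(y)$ stated in \cite[Theorem 2.2]{Fu}.

\end{document}
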